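# THE PRICE OF α-MIXING IN SEMIPARAMETRIC REGRESSION MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Results on time series model selection are often extended from β-mixing to α-mixing processes. We show that this extension can have a polynomial cost that no procedure avoids, and we find its exact order. The model is partially linear, with homoscedastic martingale difference errors, bounded fourth moments and bounded joint densities of the nonparametric regressors. Its nonparametric component is an $L$-Lipschitz function of at most $d$ regressors in the unit cube, and omitting a relevant regressor costs at least a fixed amount of mean squared error. As $L\to\infty$, the number of observations needed to select the model is of order $L^{d/2}$ under β-mixing at any fixed rate, however slow. Under $\alpha(k)\le k^{-a}$ it is of order $L^{d/(1+\min(a,1))}$, and the lower bound holds even for independent, uniformly distributed nonparametric regressors. We determine the order for every nonincreasing mixing rate that tends to zero at most geometrically. The orders under the two kinds of mixing agree if and only if the rate is $O(1/k)$.

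*Key words and phrases:* Absolute regularity, cross-validation, maximal correlation, minimax lower bound, partially linear model, strong mixing, variable selection.

## 1. Introduction

Consider the partially linear time series model

$$Y_t=U_t^\top\theta+\phi(X_t)+e_t, \tag{1.1}$$

where $U_t\in\mathbb R^p$, $X_t\in[0,1]^q$, and the errors are martingale differences with constant conditional variance. Gao and Tong (2002) select the components of $U_t$ and $X_t$ by cross-validation. Their work follows that of Cheng and Tong (1992) and Yao and Tong (1994) on the nonparametric case, and one of its contributions is to replace β-mixing by α-mixing at a geometric rate. We ask how far that replacement can be taken.

There are reasons to expect that it costs nothing. With martingale difference errors, a regression function can often be estimated at the rate for independent data under little mixing (Delattre and Gaïffas 2011; Ziemann and Tu 2022). Deb and Mukherjee (2024) recover such rates for rich function classes even when the mixing coefficients are not summable. In an independence testing problem, Yao and Zhou (2026) obtain the same minimax error rate over α-mixing and β-mixing classes.

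On the other hand, the two conditions differ as tools of probability. Coupling with independent variables is available under β-mixing, but can fail under α-mixing in infinite dimensions (Dehling 1983; see Bradley 2005 for a survey). It is also known that feedback from errors to later regressors makes high-dimensional linear models harder (Lin et al. 2023; Mikusheva and Sølvsten 2025). Those results are not expressed through mixing rates. We know of no earlier minimax lower bound that separates α-mixing from β-mixing at the same rate.

We measure difficulty by sample size. Suppose that $\phi$ is $L$-Lipschitz in at most $d$ variables and that every relevant regressor has an effect of at least a fixed size. Under the moment, density and rate conditions of Appendix A, we prove the following as $L\to\infty$.

(i) If $\beta(k)\le\gamma(k)\to0$, then order $L^{d/2}$ observations are necessary and sufficient for selection. The rate $\gamma$ does not affect this order.

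(ii) If only $\alpha(k)\le\gamma(k)$, the order is that of the least $n\ge L^{d/2}$ with $n\ge L^d\gamma(n)$. The same holds for ρ-mixing.

(iii) The lower bounds hold separately for the parametric and the nonparametric regressors. For polynomial rates they hold even if the $X_t$ are independent and uniform.

The main step is a construction. We build weakly dependent series with strong regression effects and independent errors. When the regression function is drawn at random, a long stretch of such a series cannot be told apart from an independent sample with no regression effect.

Section 2 states the results. Section 3 gives examples, including a separation of rates over a fixed smoothness class, and Section 4 discusses what is left open. Appendix A lists the assumptions, and Appendices B and C contain the proofs.

## 2. Sample sizes for semiparametric time series model selection

Fix integers $p\ge1$ and $q\ge d\ge1$, and constants $M\ge1$ and $\epsilon>0$. A *candidate* is a pair $(A,D)$ with $A\subseteq\{1,\dots,p\}$, $D\subseteq\{1,\dots,q\}$ and $|D|\le d$. Empty sets are allowed. We write $U_{tA}$ and $X_{tD}$ for the corresponding subvectors.

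**ASSUMPTION 2.1.** There is a candidate $(A_*,D_*)$ with the following properties.

(i) The vector $\theta$ vanishes outside $A_*$ and $\|\theta\|\le M$. The function $\phi$ depends only on $x_{D_*}$, and $|\phi(x)-\phi(x')|\le L\|x-x'\|_\infty$.

(ii) For every candidate with $A\not\supseteq A_*$ or $D\not\supseteq D_*$,

$$\inf_{\theta',\psi}E\{U_t^\top\theta+\phi(X_t)-U_{tA}^\top\theta'-\psi(X_{tD})\}^2\ge\epsilon,$$

where the infimum is over all vectors $\theta'$ and measurable functions $\psi$.

**REMARK 2.1.** Part (ii) is a uniform counterpart of the identifiability conditions of Gao and Tong (2002). It makes $(A_*,D_*)$ unique.

Consider the observations $(Y_t,U_t,X_t)$ at times $t\le0$ and those at times $t\ge k$. The three mixing coefficients between these collections are as follows:

- $\alpha(k)$ is the supremum of $|P(E\cap F)-P(E)P(F)|$ over events $E$ of the first and $F$ of the second;
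- $\beta(k)$ is the total variation distance between their joint law and the product of their laws;
- $\rho(k)$ is the maximal correlation between square integrable functions of the two.

Thus $\alpha(k)\le\beta(k)$ and $\alpha(k)\le\rho(k)$.

Let $\mathcal P_\alpha$ be the class of processes that satisfy Assumptions 2.1, A.1 and A.2 and have $\alpha(k)\le\gamma(k)$ for all $k\ge1$. Define $\mathcal P_\beta$ and $\mathcal P_\rho$ in the same way. Both are contained in $\mathcal P_\alpha$.

Let $T^*(\mathcal P)$ be the least $T$ for which some selector, based on $T$ consecutive observations, finds $(A_*,D_*)$ with probability at least $3/4$ throughout $\mathcal P$. Selectors may be randomised and may use all the constants that define the class. Finally, put

$$N_\gamma(L)=\min\{n\in\mathbb N:\ n\ge L^{d/2},\ n\ge L^d\gamma(n)\}. \tag{2.1}$$

### 2.1. CV criterion based on matched pairs

Keep every $q$th observation and renumber the result. Replace $S_t=(Y_t,U_t^\top)^\top$ by

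$$\tilde S_t=(\tilde Y_t,\tilde U_t^\top)^\top=S_t1\{\|S_t\|\le C_0\}.$$

For a number of splits $b$, put $n=\lfloor T/(4qb)\rfloor$. For $0\le i<b$, the construction block is $I_i=\{4ni+1,\dots,4ni+n\}$ and the validation block is $I_i'=I_i+2n$.

Divide $[0,1]^{|D|}$ into $K_D=m^{|D|}$ equal cubes, called cells, where $m=\lceil C_0L\rceil$. Let $\mathcal R_D$ consist of the pairs $(s,t)\in\bigcup_i I_i\times I_i'$ for which $X_{sD}$ and $X_{tD}$ share a cell. Define

$$\mathrm{CV}(A,D)=\min_{\|\theta'\|\le M}\frac1{2|\mathcal R_D|}\sum_{(s,t)\in\mathcal R_D}\left\{\tilde Y_t-\tilde U_{tA}^\top\theta'-(\tilde Y_s-\tilde U_{sA}^\top\theta')\right\}^2, \tag{2.2}$$

with value $\infty$ if $\mathcal R_D$ is empty. Let $(\hat A,\hat D)$ minimise $\mathrm{CV}(A,D)+\lambda(|A|+|D|)$ over the candidates.

**THEOREM 2.1.** *Let Assumption A.3 hold and let $0<\delta<1$. There are constants $C_0,C_1,b,\lambda$, depending only on $p,q,d,M,\epsilon,\delta$, such that for all large $L$*

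$$P\{(\hat A,\hat D)=(A_*,D_*)\}\ge1-\delta$$

*throughout $\mathcal P_\beta$ if $T\ge C_1L^{d/2}$, and throughout $\mathcal P_\alpha$ if $T\ge C_1N_\gamma(L)$.*

**REMARK 2.2.** Criterion (2.2) predicts from a single matched observation, so it can work when nearly all cells are empty. Close pairs were used for lag selection by Pi and Peterson (1994), for partially linear models by Yatchew (1997), and for variance estimation by Robins et al. (2008). For independent data, the square root of the number of cells is the familiar order for coincidence tests (Paninski 2008). The new part of Theorem 2.1 is the dependence on $\gamma$.

### 2.2. Lower bounds for parametric and nonparametric regressors

In this subsection $\epsilon\le3/4$ and $M\ge M_0$, where $M_0$ depends only on $p$ and $d$.

**THEOREM 2.2.** *Let Assumption A.3 hold and let $L\to\infty$ along any sequence. Suppose that either $\mathcal P=\mathcal P_\beta$ and $T=o(L^{d/2})$, or $\mathcal P=\mathcal P_\rho$ and $T=o(N_\gamma(L))$. Then all selectors satisfy*

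$$\liminf\sup_{\mathcal P}P(\hat A\ne A_*)\ge\frac12,\qquad \liminf\sup_{\mathcal P}P(\hat D\ne D_*)\ge\frac12.$$

*If $\gamma(k)=O(k^{-a})$ for some $a>0$, this remains true in the subclass where the $X_t$ are independent and uniform on $[0,1]^q$.*

Theorems 2.1 and 2.2 together give the main result.

**THEOREM 2.3.** *Let Assumption A.3 hold, with $\epsilon\le3/4$ and $M\ge M_0$. As $L\to\infty$,*

$$T^*(\mathcal P_\beta)\asymp L^{d/2},\qquad T^*(\mathcal P_\alpha)\asymp T^*(\mathcal P_\rho)\asymp N_\gamma(L).$$

**COROLLARY 2.1.** *Under the conditions of Theorem 2.3, $T^*(\mathcal P_\alpha)\asymp T^*(\mathcal P_\beta)$ if and only if $\gamma(k)=O(1/k)$.*

**REMARK 2.3.** For this selection problem, geometric α-mixing can therefore be weakened to $\alpha(k)=O(1/k)$ without changing the order of the sample size, and no further. These statements are uniform over a class. They do not conflict with consistency for one fixed process, which is the property studied by Gao and Tong (2002).

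## 3. Examples and applications

**EXAMPLE 3.1.** Table 3.1 evaluates (2.1) for several rates. Logarithmic β-mixing needs fewer observations than α-mixing at any power rate with exponent below one.

*Table 3.1. Order of the required sample size under the conditions of Theorem 2.3*

| $\gamma(k)$ | β-mixing | α-mixing or ρ-mixing |
|---|---|---|
| geometric | $L^{d/2}$ | $L^{d/2}$ |
| $k^{-a}$, $a\ge1$ | $L^{d/2}$ | $L^{d/2}$ |
| $k^{-a}$, $0<a<1$ | $L^{d/2}$ | $L^{d/(1+a)}$ |
| $1/\log(k+2)$ | $L^{d/2}$ | $L^d/\log L$ |

**EXAMPLE 3.2.** We describe the least favourable series informally. Split the design space into $K\asymp L^d$ cells, and give $\phi$ a random sign on each cell. A sign can be noticed only if it affects two observations in the same cell.

Now draw the whole design first. Switch the signal off at each observation whose cell will be visited again within about $T$ steps, and amplify it slightly at the others. Given the past and the present regressor, the two changes cancel exactly, so (1.1) holds with the original signal and with independent errors. Yet with high probability no sign acts twice in a stretch of length $T$.

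The past has recently visited a fraction of order $T/K$ of the cells, and the future will soon visit a similar fraction. Each fraction contributes its square root to the maximal correlation, which is therefore $O(T/K)$. Balancing $T/K$ against $\gamma(T)$ gives (2.1). Total variation, in contrast, accumulates over the cells. The same contrast underlies the tensorisation of maximal correlation (Witsenhausen 1975).

**EXAMPLE 3.3.** The separation also appears when the smoothness class is fixed and the signal shrinks. Take (1.1) with no linear part, $q=d$, and independent uniform $X_t$. Let Assumption A.1 hold with $M$ large enough in terms of $d$. Suppose that all partial derivatives of $\phi$ of order at most $s$ are bounded by one, where $s\ge1$ is an integer. We wish to decide between $\phi=0$ and $\|\phi\|_2\ge\delta_T$.

**THEOREM 3.1.** *In the setting of Example 3.3, the following hold.*

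*(i) Suppose that $\beta(k)\le\gamma(k)\to0$ and $\delta_TT^{2s/(4s+d)}\to\infty$. Then there are tests whose two maximal error probabilities tend to zero.*

*(ii) Suppose that $a>s/d$ and $\delta_TT^{s(1+a)/(s+d)}\to0$. Over the class with $\rho(k)\le k^{-a}$, and hence over that with $\alpha(k)\le k^{-a}$, the two maximal error probabilities of any test have sum at least $1-o(1)$.*

The rate in (i) is the classical detection rate (Ingster and Suslina 2003). By (ii), it is unattainable under α-mixing whenever

$$\frac sd<a<\frac{d-2s}{d+4s}.$$

This interval is nonempty exactly when $d>4s$. For twice differentiable functions, as in Gao and Tong (2002), that means $d\ge9$.

## 4. Discussion

Under slow mixing, passing from β-mixing to α-mixing changes the amount of information in the data. It does so even when the errors are independent of the current regressors and of the entire past.

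Theorem 2.3 is sharp in $L$ for a fixed effect size $\epsilon$. We have not found the joint dependence on $L$ and $\epsilon$, and we do not claim that the exponent in Theorem 3.1(ii) is sharp. Our upper bound allows lagged values as regressors, but our least favourable series use a separate regressor process. The lower bound therefore leaves open the subclass of pure autoregressions.

## APPENDIX A

In the appendices, $C$ denotes a finite constant that may change from line to line. It never depends on $L$, on $T$ or on the particular process.

**ASSUMPTION A.1.** The process $(Y_t,U_t,X_t)$, $t\in\mathbb Z$, is strictly stationary and satisfies (1.1), with $E\|S_t\|^4\le M$. Let $\Omega_t$ be generated by $U_t$, $X_t$ and all earlier observations. Then $E[e_t\mid\Omega_t]=0$ and $E[e_t^2\mid\Omega_t]=\sigma^2$, an unknown constant.

**ASSUMPTION A.2.** For $1\le k\le4$ and times $t_1,\dots,t_k$ that are pairwise at least $q$ apart, $(X_{t_1},\dots,X_{t_k})$ has a density on $[0,1]^{qk}$ bounded by $M$.

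**ASSUMPTION A.3.** The sequence $\gamma(k)\in(0,1]$ is nonincreasing, tends to zero and does not depend on $L$. Moreover, $\gamma(k)\ge\gamma_0^k$ for some $\gamma_0>0$ and all $k\ge1$.

**REMARK A.1.** The spacing in Assumption A.2 permits $X_t$ to consist of $q$ consecutive lags of one series. The last condition in Assumption A.3 is used only for the lower bounds over $\mathcal P_\rho$ and $\mathcal P_\alpha$.

## APPENDIX B

The first lemma is a covariance inequality of Dehling and Philipp (1982). Its constant is free of the dimension.

**LEMMA B.1.** *Let $F$ and $G$ be random vectors of Euclidean norm at most one, and let $\alpha$ be the strong mixing coefficient between them. Then $|E\langle F,G\rangle-\langle EF,EG\rangle|\le8\alpha$.*

*Proof.* By approximation, let $F$ and $G$ take finitely many values $x_i$ and $y_j$. Put

$$a_{ij}=P(F=x_i,G=y_j)-P(F=x_i)P(G=y_j).$$

For all signs $s_i,t_j$ we have $|\sum a_{ij}s_it_j|\le4\alpha$. Grothendieck's inequality states that replacing the products $s_it_j$ by inner products of vectors in the unit ball increases such a bound by a factor smaller than two (see Pisier 2012). ∎

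For the next lemma and the proof of Theorem 2.1 we work with the thinned series of Section 2.1. It obeys the same mixing bounds, and Assumption A.2 applies to any four distinct times. Fix $D$, and let $c_t$ be the cell containing $X_{tD}$.

**LEMMA B.2.** *Let $u_t$ and $v_t$ be fixed functions of the $t$th observation, bounded by one in absolute value. Put*

$$\Theta_i=\frac{K_D}{n^2}\sum_{s\in I_i,\,t\in I_i'}1\{c_s=c_t\}u_sv_t,\qquad \mu=K_D\sum_cE[u_01\{c_0=c\}]\,E[v_01\{c_0=c\}].$$

*If $n^2\ge K_D$, then*

$$E\Big|\frac1b\sum_i\Theta_i-\mu\Big|\le C\Big[b^{-1/2}+\alpha(n)^{1/4}+\min\big\{\beta(n)^{1/2},\ \big(\alpha(n)(1+K_D/n)\big)^{1/3}\big\}\Big],$$

*where $C$ depends only on $M$.*

*Proof.* A given pair $(s,t)$ is matched with probability at most $M/K_D$. Two different pairs are both matched with probability at most $M/K_D^2$. Hence $E\Theta_0^2\le M(1+K_D/n^2)\le2M$.

Let $\tilde P$ be the law under which the two blocks keep their distributions but are independent. Then $\tilde E\Theta_0=\mu$, and the same count gives $\tilde E\Theta_0^2\le2M^2$. The Cauchy–Schwarz inequality for the measure $|P-\tilde P|$ yields

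$$|E\Theta_0-\mu|\le C\beta(n)^{1/2}.$$

Next write $\Theta_0=K_Dn^{-2}\langle F,G\rangle$, where

$$F_c=\sum_{s\in I_0}u_s1\{c_s=c\},\qquad G_c=\sum_{t\in I_0'}v_t1\{c_t=c\}.$$

Both $E\|F\|^2$ and $E\|G\|^2$ are at most $w=n+Mn^2/K_D$. For $H>0$, replace either vector by zero when its squared norm exceeds $Hw$. Under both $P$ and $\tilde P$, a replacement occurs with probability at most $2/H$. It therefore changes the mean of $\Theta_0$ by at most $CH^{-1/2}$. Lemma B.1, applied to the truncated vectors, gives

$$|E\Theta_0-\mu|\le CH^{-1/2}+CH\alpha(n)(1+K_D/n).$$

Optimising over $H$ gives the cube root.

Finally, let $\Theta_i'=\Theta_i1\{|\Theta_i|\le H\}$ for a new $H>0$. Then $E|\Theta_i-\Theta_i'|\le2M/H$. Different splits are more than $n$ steps apart, so

$$\operatorname{Var}\Big(b^{-1}\sum_i\Theta_i'\Big)\le2M/b+4H^2\alpha(n).$$

Optimising over $H$ gives the first two terms. ∎

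*Proof of Theorem 2.1.* Put $\pi_c=P(c_0=c)$ and $w_c=\pi_c^2/\sum_{c'}\pi_{c'}^2$. Since $\pi_c\le M/K_D$,

$$1\le K_D\sum_c\pi_c^2\le M,\qquad w_c\le M\pi_c. \tag{B.1}$$

Let $\Delta=U_0^\top\theta+\phi(X_0)-U_{0A}^\top\theta'$. By Assumption A.1, the population criterion is

$$\mathrm{CV}_0(A,D):=\min_{\|\theta'\|\le M}\sum_cw_c\operatorname{Var}(Y_0-U_{0A}^\top\theta'\mid c_0=c)=\sigma^2+\min_{\|\theta'\|\le M}\sum_cw_c\operatorname{Var}(\Delta\mid c_0=c).$$

If $A\supseteq A_*$ and $D\supseteq D_*$, taking $\theta'=\theta_A$ shows that

$$\sigma^2\le\mathrm{CV}_0(A,D)\le\sigma^2+C_0^{-2}. \tag{B.2}$$

For every other candidate, Assumption 2.1(ii) gives $\sum_c\pi_c\operatorname{Var}(\Delta\mid c_0=c)\ge\epsilon$. Also, $E\Delta^4\le(1+M^2)^2M$ by Jensen's inequality. Choose $\delta_0$ with $(1+M^2)(M\delta_0)^{1/2}=\epsilon/2$. The cells with $\pi_c<\delta_0/K_D$ have total probability at most $\delta_0$, so they contribute at most $\epsilon/2$ to this sum. On the other cells $w_c\ge\delta_0\pi_c/M$. Therefore

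$$\mathrm{CV}_0(A,D)\ge\sigma^2+\epsilon_0,\qquad \epsilon_0=\delta_0\epsilon/(2M). \tag{B.3}$$

Take $\lambda=\epsilon_0/\{2(p+d)\}$ and require $C_0^{-2}\le\lambda/4$. By (B.2) and (B.3), selection is correct whenever $|\mathrm{CV}-\mathrm{CV}_0|\le\lambda/4$ for all candidates.

We have $E\|S_0-\tilde S_0\|^2\le M/C_0^2$. By (B.1) and the Cauchy–Schwarz inequality, replacing $S_0$ by $\tilde S_0$ changes $\mathrm{CV}_0$ by at most $C/C_0$. Fix $C_0$ so large that this is at most $\lambda/8$.

Now apply Lemma B.2, after rescaling, to

$$\frac{K_D|\mathcal R_D|}{bn^2}\quad\text{and the entries of}\quad\frac{K_D}{2bn^2}\sum_{(s,t)\in\mathcal R_D}(\tilde S_t-\tilde S_s)(\tilde S_t-\tilde S_s)^\top.$$

Their centring values are $K_D\sum_c\pi_c^2\in[1,M]$ and the entries of $K_D\sum_c\pi_c^2\operatorname{Var}(\tilde S_0\mid c_0=c)$. There are finitely many candidates, and $\theta'$ is bounded. By Markov's inequality, it suffices to have $n^2\ge K_D$ and to make the bound in Lemma B.2 smaller than a suitable positive constant.

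Choose $b$ large. We have $K_D\le CL^d$ and $\gamma(n)\to0$. Over $\mathcal P_\beta$, any $n\ge C_2L^{d/2}$ therefore suffices when $C_2$ and $L$ are large. Over $\mathcal P_\alpha$, let $N=N_\gamma(L)$ and $n\ge C_2N$. Then

$$\alpha(n)K_D/n\le C\gamma(N)L^d/(C_2N)\le C/C_2,$$

so a large $C_2$ suffices again. ∎

The lower bounds rest on the next lemma. Let $\nu$ be a probability law on a Euclidean space. Let $\mathcal C_1,\dots,\mathcal C_\chi$ be partitions of that space, each into $K$ cells of probability $1/K$. Write $\mathcal C$ for their disjoint union, and $c_j(x)$ for the cell of $\mathcal C_j$ containing $x$.

For each $j$, let $Q_j(dz\mid x)$ be a probability kernel and let $u_j(x,z)$ satisfy

$$\int u_j(x,z)\,Q_j(dz\mid x)=0,\qquad |u_j|\le r<1.$$

For $\omega\in\{-1,1\}^{\mathcal C}$ and $z=(z_1,\dots,z_\chi)$, put

$$Q_\omega(dz\mid x)=\prod_j\{1+\omega_{c_j(x)}u_j(x,z_j)\}Q_j(dz_j\mid x),\qquad Q(dz\mid x)=\prod_jQ_j(dz_j\mid x).$$

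**LEMMA B.3.** *Let $T,J\ge1$ be integers, and put $\eta=(1-r)/2$ and $\Lambda=(2/\eta)^\chi J^{\chi-1}$. For each $\omega$ there is a strictly stationary process $(X_t,Z_t)$ with the following properties.*

*(i) The $X_t$ are independent with law $\nu$. Given $X_t$ and $\{(X_s,Z_s):s<t\}$, the law of $Z_t$ is $Q_\omega(\cdot\mid X_t)$.*

*(ii) For all $k\ge1$,*

$$\rho(k)\le\min\{7r\Lambda T/K,\ (9T/k)^{k/2}\}.$$

*(iii) Average the law of $T$ consecutive observations uniformly over $\omega$. The total variation distance between this average and the law of $T$ independent draws from $\nu(dx)Q(dz\mid x)$ is at most*

$$e^{-T/4}+\chi K(9\Lambda T/K)^J.$$

The proof is in Appendix C.

*Proof of Theorem 2.2.* Enlarging $T$ if necessary, we may assume that $T\to\infty$.

*Step 1: the design.* Choose smooth 1-periodic functions $h_0,h_1\ge0$ with $h_0^2+h_1^2=1$, such that $h_0$ vanishes near the integers and $h_1$ vanishes on $[1/4,3/4]$. Let $m$ be a positive integer and $K=m^d$. For $j\in\{0,1\}^d$, let $\mathcal C_j$ partition $[0,1]^q$ according to the value of

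$$(\lfloor mx_k+j_k/2\rfloor\bmod m)_{k\le d}.$$

Put $B_j(x)=\prod_{k\le d}h_{j_k}(mx_k)$. This function vanishes near every boundary between cells of $\mathcal C_j$. We use two designs.

- In Design I, $\nu$ is uniform on $[0,1]^q$, and all $\chi=2^d$ partitions are used.
- In Design II, $\nu$ is uniform on the set where $mx_k\in[1/4,3/4]+\mathbb Z$ for all $k\le d$. Only $j=0$ is used, so $\chi=1$.

Sums over $j$ now run over the partitions in use. In both designs, $\nu$ is a product measure with density at most $2^d$, each cell has probability $1/K$, and $\sum_jB_j^2=1$ on the support of $\nu$.

Define

$$\xi_\omega(x)=\sum_j\omega_{c_j(x)}B_j(x).$$

This function is smooth, with derivatives of order $l$ bounded by $C_lm^l$ for every $l\ge0$. Choose $m\asymp L$ so that $2\xi_\omega$ is $L$-Lipschitz for all $\omega$. Then $K\asymp L^d$.

*Step 2: the models.* Let $\ell(y)=e^{-|y|}/2$. For $z=(\tau,y)\in\{-1,1\}\times\mathbb R$, define the densities

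$$f_{j,\pm}(z\mid x)=\frac{2\pm\tau}{4}\,\ell\{y-B_j(x)(\tau\mp2)\}.$$

Let $Q_j$ have density $(f_{j,+}+f_{j,-})/2$, and let $u_j=(f_{j,+}-f_{j,-})/(f_{j,+}+f_{j,-})$. Each of the two densities is at most $3e^4$ times the other. Hence $|u_j|\le r$ for an absolute constant $r<1$.

From $Z_t=(\tau_{tj},y_{tj})_j$ form

$$U_{t1}=\sum_jB_j(X_t)\tau_{tj},\qquad Y_t=\sum_jy_{tj}.$$

Take $U_{t2},\dots,U_{tp}$ to be independent standard normal variables. When applying Lemma B.3, treat them as further design coordinates on which nothing else depends.

Suppose that $Z_t$ has law $Q_\omega(\cdot\mid X_t)$ given the current design and the past. Then

$$Y_t=U_{t1}-2\xi_\omega(X_t)+e_t, \tag{B.4}$$

where $e_t$ is a sum of $\chi$ independent Laplace variables and is independent of $\Omega_t$. Moreover,

$$E[U_{t1}\mid X_t]=\xi_\omega(X_t)/2,\qquad \operatorname{Var}(U_{t1}\mid X_t)=3/4. \tag{B.5}$$

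Let $P_0$ be the law of an independent sequence drawn from $\nu Q$. Drawing from $Q$ amounts to using fresh random signs for every observation. Given $\tau_{tj}$, the $j$th sign has mean $\tau_{tj}/2$ and variance $3/4$. So, given the design and all the $\tau_{tj}$, the $y_{tj}$ are independent with mean zero and variance $3B_j^2+2$. Hence under $P_0$

$$E[Y_t\mid\Omega_t]=0,\qquad E[Y_t^2\mid\Omega_t]=3+2\chi.$$

Thus $P_0$ has $A_*=D_*=\emptyset$. For $M_0$ large enough, $P_0$ and the models (B.4) with independent design points satisfy Assumptions A.1 and A.2.

*Step 3: identifiability.* Call $\omega$ good if $E\operatorname{Var}(\xi_\omega(X)\mid X_{-k})\ge1/2$ for all $k\le d$. Here $X\sim\nu$, and $X_{-k}$ omits the $k$th coordinate.

For uniformly random $\omega$ and $x$ in the support of $\nu$, the variable $\xi_\omega(x)$ is bounded, with mean zero and variance one. Its values at two points are independent unless the points share a cell. It follows that $\int\xi_\omega^2\,d\nu$ has mean one and variance $O(1/K)$. It also follows that $E\{E[\xi_\omega(X)\mid X_{-k}]\}^2$ has mean $O(1/m)$ over $\omega$. So all but a fraction $O(1/m)$ of the $\omega$ are good.

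Take a good $\omega$, and set $A_*=\{1\}$ and $D_*=\{1,\dots,d\}$. Put $v=1-\theta_1'$, with $v=1$ if $1\notin A$. By (B.5), the expectation in Assumption 2.1(ii) is at least

$$\tfrac34v^2+(2-v/2)^2\,E\operatorname{Var}(\xi_\omega(X)\mid X_D).$$

This is at least $3/4$ if $|v|\ge1$. It is at least $9/8$ if $|v|<1$ and $D\not\supseteq D_*$. Hence Assumption 2.1 holds.

*Step 4: indistinguishability.* It remains to find processes $P_\omega$ as in (B.4) that obey the mixing bound, and whose average is within $o(1)$ of $P_0$ in total variation on $T$ observations. For then

$$P_0(\hat A\ne\emptyset)+\max_{\omega\ \mathrm{good}}P_\omega(\hat A\ne\{1\})\ge1-o(1),$$

and likewise for $\hat D$.

Write $N=N_\gamma(L)$. If $\mathcal P=\mathcal P_\beta$, or if $N\le2L^{d/2}$, take independent observations with Design I. When no two design points share a cell, each sign enters the likelihood at most once and averages out. The distance is therefore at most $\chi T^2/K=o(1)$.

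Otherwise $N-1\ge L^{d/2}$, and the minimality of $N$ gives

$$\gamma(k)\ge(N-1)/L^d\quad\text{for all }k<N. \tag{B.6}$$

Also $N\le L^d+1$, so $T/K\to0$. Apply Lemma B.3 with Design II and $J=K$. Since $\chi=1$, the constant $\Lambda$ does not depend on $J$, and the bound in (iii) tends to zero. For $k<N$ and large $L$, part (ii) and (B.6) give

$$\rho(k)\le CT/K\le\gamma(k).$$

For $k\ge N$ and large $L$, part (ii) gives

$$\rho(k)\le(9T/N)^{k/2}\le\gamma_0^k\le\gamma(k).$$

If $\gamma(k)=O(k^{-a})$, we may assume $a\le1$, and then $N=O(K^{1/(1+a)})$. In this case use Design I with a fixed $J>(1+a)/a$. Again $\Lambda$ is constant, the bound in (iii) tends to zero, and the same mixing estimates apply. ∎

*Proof of Theorem 2.3.* Theorem 2.1 gives the upper bounds. If a lower bound failed, the ratio of $T^*$ to the stated order would tend to zero along a sequence of values of $L$. Since $\mathcal P_\rho\subseteq\mathcal P_\alpha$, this would contradict Theorem 2.2. ∎

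*Proof of Corollary 2.1.* If $\gamma(k)=O(1/k)$, then (2.1) gives $N_\gamma(L)=O(L^{d/2})$. Conversely, suppose that $N_\gamma(L)\le CL^{d/2}$ for all large $L$. For a large integer $k$, choose $L$ with $CL^{d/2}=k$. Then $k\ge N_\gamma(L)$, so $\gamma(k)\le k/L^d=C^2/k$. ∎

*Proof of Theorem 3.1.* (i) Put $m=\lceil T^{2/(4s+d)}\rceil$ and $n=\lfloor T/3\rfloor$. Let the vector $\Phi$ list an orthonormal basis of the piecewise polynomials of degree below $s$ on cubes of side $1/m$. Let $F$ and $G$ be the averages of $Y_t\Phi(X_t)$ over the first and the last $n$ observations.

By Taylor's theorem, their common mean $\mu$ satisfies $\|\phi\|_2-Cm^{-s}\le\|\mu\|\le\|\phi\|_2$. Their covariance matrices have operator norm at most $C/n$. Indeed, the terms containing $\phi(X_t)$ are independent, and those containing $e_t$ are martingale differences.

At a cost $\beta(n)\to0$ in total variation, we may treat $F$ and $G$ as independent. Then $\langle F,G\rangle$ has mean $\|\mu\|^2$ and variance at most $C\|\mu\|^2/n+Cm^d/n^2$. Each of $m^{-2s}$, $1/n$ and $m^{d/2}/n$ is $o(\delta_T^2)$. By Chebyshev's inequality, the test that rejects when $\langle F,G\rangle>\delta_T^2/2$ has the required property.

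(ii) Choose integers $m$ with $m^{s+d}/T^{1+a}\to\infty$ and $\delta_Tm^s\to0$. Use Design I and $\phi=r\xi_\omega$, where $r=cm^{-s}$ and $c>0$ is small enough for the derivative bounds. For large $T$, every good $\omega$ has $\|\phi\|_2\ge r/\sqrt2\ge\delta_T$.

In Step 2 above, drop $\tau$ and take $f_{j,\pm}(y\mid x)=\ell\{y\mp rB_j(x)\}$. Then $|u_j|\le\tanh r\le r$. Under $P_0$, the response has conditional mean zero and constant conditional variance $r^2+2\chi$.

Because $a>s/d$, we have $T\le K^{1-c'}$ for some $c'>0$ and all large $T$. A fixed $J>1/c'$ keeps $\Lambda$ bounded and makes the distance in Lemma B.3(iii) tend to zero. Part (ii) of that lemma gives

$$\rho(k)\le CTm^{-s-d}=o(T^{-a}),$$

which is at most $k^{-a}$ for $k\le36T$ and large $T$. For $k>36T$ and large $T$, it gives $\rho(k)\le2^{-k}\le k^{-a}$. ∎

## APPENDIX C

This appendix proves Lemma B.3.

*Construction.* Put $\kappa=\eta/(2J)$ and $R=\lceil2T/\kappa^\chi\rceil$. Then

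$$(1-\kappa)^{-J}\le1+\eta,\qquad 2T\le\kappa^\chi R\le3T,\qquad R/J\le3\Lambda T. \tag{C.1}$$

Take independent variables $V_i$ and $\zeta_{ij}$, for $i\in\mathbb Z$ and $1\le j\le\chi$. Each $V_i$ has law $\nu$. Each $\zeta_{ij}$ equals $0$ with probability $\kappa$ and $1/(1-\kappa)$ otherwise, so it has mean one. We call these variables the auxiliary sequence.

Say that $i$ is *retained* if $\zeta_{ij}=0$ for all $j$. From now on we condition on index $0$ being retained. This affects only the $\zeta_{0j}$. List the retained indices as $\dots<i_{-1}<i_0=0<i_1<\dots$.

For each $(i,j)$, consider the indices $l\in(i,i+R]$ with $c_j(V_l)=c_j(V_i)$. Let $W_{ij}$ be the product of $\zeta_{lj}$ over the first $J$ of these indices, or over all of them if there are fewer. An empty product equals one. By (C.1),

$$0\le W_{ij}\le1+\eta,\qquad |W_{ij}u_j|\le(1+\eta)r\le\min(1-\eta,2r). \tag{C.2}$$

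Given the auxiliary sequence, draw independent *marks* $z_{ij}$, for retained $i$, with laws

$$\{1+W_{ij}\,\omega_{c_j(V_i)}u_j(V_i,z)\}\,Q_j(dz\mid V_i). \tag{C.3}$$

These are probability laws by (C.2). Set $X_t=V_{i_t}$ and $Z_t=(z_{i_tj})_j$.

The segments of the auxiliary sequence on $(i_{t-1},i_t]$ are independent and identically distributed. The conditional law of $(X_t,Z_t)$ is a fixed function of the segments numbered $t,\dots,t+R$. The process is therefore strictly stationary. Retention is independent of the $V_i$, so the $X_t$ are independent with law $\nu$.

*Proof of (i).* Let $\mathcal F^-$ and $\mathcal F^+$ be generated by the auxiliary variables with indices $i\le0$ and $i\ge1$, respectively. They are independent. Put $\mathcal V=\sigma(V_i:i\ge1)$.

For a pair $\iota=(i,j)$ with $i\le0$ retained, write $c(\iota)=c_j(V_i)$. Factor $W_\iota=W_\iota^-W_\iota^+$ according to whether the index $l$ of a factor satisfies $l\le0$ or $l\ge1$. The bounds (C.2) also hold for $W_\iota^-$.

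Call $\iota$ *open* if $i>-R$, $W_\iota^-\ne0$, and $W_\iota^-$ has fewer than $J$ factors. The set of open pairs is finite and $\mathcal F^-$-measurable. For every other pair, $W_\iota=W_\iota^-$.

Distinct open pairs have distinct cells in $\mathcal C$. To see this, suppose that $(i,j)$ and $(i',j)$ are open and share a cell, with $i<i'$. Then $\zeta_{i'j}=0$ is a factor of $W_{ij}^-$, a contradiction.

For $c\in\mathcal C_j$, let $\mathcal Z_c$ be the family $(\zeta_{lj}:l\ge1,\ V_l\in c)$. Let $n_c$ count the indices $l\in[1,R]$ with $V_l\in c$. Given $\mathcal F^-$ and $\mathcal V$, the families $\mathcal Z_c$ are independent. For open $\iota$, the variable $W_\iota^+$ is then a product of a fixed set of $k\le\min(J,n_{c(\iota)})$ members of $\mathcal Z_{c(\iota)}$.

It follows that the $W_\iota^+$, for open $\iota$, are conditionally independent with mean one. By (C.1) and convexity in $k$,

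$$\operatorname{Var}(W_\iota^+\mid\mathcal F^-,\mathcal V)=(1-\kappa)^{-k}-1\le\eta\min(1,n_{c(\iota)}/J). \tag{C.4}$$

Now take any finite product of the densities in (C.3) with $i\le0$, and average it over $\mathcal F^+$. The result is the same product with $W_\iota^-$ in place of $W_\iota$. So, given $\mathcal F^-$, the marks with $i\le0$ are independent, with laws (C.3) in which $W_\iota$ is replaced by $W_\iota^-$.

Since $W_{0j}^-=1$, the law of $Z_0$ given $\mathcal F^-$ and the earlier marks is $Q_\omega(\cdot\mid X_0)$. Stationarity proves (i).

*Proof of the first bound in (ii).* Let $\mathcal H$ be generated by $\mathcal F^-$ and the marks with $i\le0$. Let $G$ be a centred, square integrable function of $\{(X_t,Z_t):t\ge1\}$. Let $g$ be its conditional expectation given $\mathcal H$ and $\mathcal F^+$.

The weights $W_{ij}$ with $i\ge1$ involve only positive indices, so $g$ is $\mathcal F^+$-measurable. Also $Eg=0$, $\|g\|_2\le\|G\|_2$ and $E[G\mid\mathcal H]=E[g\mid\mathcal H]$. It suffices to show that

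$$\|E[g\mid\mathcal H]\|_2\le7r\Lambda(T/K)\|g\|_2. \tag{C.5}$$

For an open pair $\iota=(i,j)$, put

$$s_\iota=\frac{W_\iota^-\omega_{c(\iota)}u_j(V_i,z_\iota)}{1+W_\iota^-\omega_{c(\iota)}u_j(V_i,z_\iota)}.$$

By the proof of (i), the $s_\iota$ are independent and centred given $\mathcal F^-$. By (C.2),

$$E[s_\iota^2\mid\mathcal F^-]=\int\frac{(W_\iota^-u_j)^2}{1+W_\iota^-\omega_{c(\iota)}u_j}\,dQ_j\le\frac{\min(1,4r^2)}{\eta}. \tag{C.6}$$

By Bayes' formula, the conditional law of the variables generating $\mathcal F^+$, given $\mathcal H$, has density

$$\prod_{\iota\ \mathrm{open}}\{1+s_\iota(W_\iota^+-1)\}$$

with respect to their unconditional law. Expanding the product gives

$$E[g\mid\mathcal H]=\sum_{I\ne\emptyset}\Gamma_I\prod_{\iota\in I}s_\iota,\qquad \Gamma_I=E\Big[g\prod_{\iota\in I}(W_\iota^+-1)\,\Big|\,\mathcal F^-\Big].$$

Here $I$ ranges over sets of open pairs, and the empty set drops out because $Eg=0$. The products of the $s_\iota$ are orthogonal given $\mathcal F^-$. Hence (C.6) yields

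$$\|E[g\mid\mathcal H]\|_2^2\le4r^2\,E\sum_{I\ne\emptyset}\eta^{-|I|}\Gamma_I^2. \tag{C.7}$$

Conditionally on $\mathcal V$, take the Hoeffding decomposition of $g$ with respect to the independent families $\mathcal Z_c$:

$$g=\sum_{S\subseteq\mathcal C}g_S,\qquad g_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}E[g\mid\mathcal V,(\mathcal Z_c)_{c\in S'}].$$

This decomposition does not involve $\mathcal F^-$. The numbers $v_S=Eg_S^2$ sum to $\|g\|_2^2$.

Given $\mathcal F^-$ and $\mathcal V$, the product $\prod_{\iota\in I}(W_\iota^+-1)$ has exactly one centred factor for each cell in $c(I)=\{c(\iota):\iota\in I\}$. It is therefore orthogonal to every $g_S$ with $S\ne c(I)$.

Apply the Cauchy–Schwarz inequality to the remaining term. In (C.4), use the bound $\eta n_c/J$ for one factor and the bound $\eta$ for the others. Since $En_c=R/K$, we obtain

$$\Gamma_I^2\le v_{c(I)}\,\eta^{|I|}\frac{R}{JK}. \tag{C.8}$$

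The map $I\mapsto c(I)$ is injective. A fixed nonempty $S$ lies in its range only if each cell of $S$ contains some $V_i$ with $i\in(-R,0]$ retained. Considering just one cell of $S$, we see that this has probability at most $(1+\kappa^\chi R)/K\le4T/K$. Combining this with (C.1), (C.7) and (C.8),

$$\|E[g\mid\mathcal H]\|_2^2\le4r^2\,\frac{3\Lambda T}{K}\,\frac{4T}{K}\sum_Sv_S=48r^2\Lambda(T/K)^2\|g\|_2^2.$$

Since $\Lambda\ge1$, this proves (C.5), and hence $\rho(k)\le\rho(1)\le7r\Lambda T/K$.

*Proof of the second bound in (ii).* Now let $G$ depend only on times $t\ge k$. Then $g$ is a function of the auxiliary sequence read from index $i_k$ onwards. This shifted sequence is independent of the collection formed by $i_k$ and all auxiliary variables with smaller index.

Let $F$ be a square integrable function of $\{(X_t,Z_t):t\le0\}$, and let $f$ be its conditional expectation given the auxiliary sequence. Then $E[FG]=E[fg]$, and $f$ involves only indices up to $R$. Hence $E[fg1\{i_k>R\}]=0$, and

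$$|E[FG]|\le\|f\|_2\,\|g1\{i_k\le R\}\|_2\le\|F\|_2\|G\|_2\,P(i_k\le R)^{1/2}.$$

A binomial variable with mean $\mu$ is at least $k$ with probability at most $(e\mu/k)^k$. The number of retained indices in $[1,R]$ is binomial with mean at most $3T$. So $P(i_k\le R)\le(9T/k)^k$, which completes (ii).

*Proof of (iii).* Let $\mathcal E$ be the event that $i_T\le R$ and $n_c\le J$ for all $c\in\mathcal C$. It depends only on the auxiliary sequence, whose law is free of $\omega$. Chernoff's inequality, the binomial bound above and (C.1) give

$$P(\mathcal E^c)\le e^{-T/4}+\chi K\{eR/(JK)\}^J\le e^{-T/4}+\chi K(9\Lambda T/K)^J.$$

Suppose that $\mathcal E$ occurs and that $c_j(X_s)=c_j(X_t)$ for some $1\le s<t\le T$. Then $\zeta_{i_tj}=0$ is a factor of $W_{i_sj}$. So on $\mathcal E$, each sign $\omega_c$ has a nonzero coefficient in at most one factor of the conditional density

$$\prod_{t=1}^T\prod_{j=1}^\chi\{1+W_{i_tj}\,\omega_{c_j(X_t)}u_j(X_t,z_{i_tj})\}.$$

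The average of this product over $\omega$ is therefore one. Thus, on $\mathcal E$, the averaged conditional law of $Z_1,\dots,Z_T$ is exactly $\prod_tQ(\cdot\mid X_t)$. The total variation distance is at most $P(\mathcal E^c)$. ∎
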